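\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Cand}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bmin}{b_{\min}}

\title{Inference-free Rule Mining with Likelihood Guarantees\\ for Recursive Probabilistic Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalable rule miners score a theory by counting how often its rules fire correctly, because the likelihood of the data is intractable once rules are recursive. We determine how much is lost by counting, for probabilistic logic programs with fixed fact priors on a fully observed database. Quality is measured by the log-likelihood gain over independent facts. We define a concave utility from pattern counts and prove that, on every database, it bounds the gain from above, while dividing the rule weights by $r$ secures a gain of at least $1/r$ of it. The recursion width $r$ is at most the rule length. This yields TEMPER, which selects $M$ candidate rules whose gain is within a factor $3.2r$, and one additive nat, of the best possible. It runs no inference, and each selection takes time near-linear in the number of groundings with a true body. Conversely, the counts do not determine the best gain to within any factor below $r$, and no polynomial-time learner achieves a factor $o(r/\log^2 r)$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. The same inequality shows that, when facts are missing independently at a common rate, a theory's support on the observed data certifies a lower bound on the number of missing facts it recovers.
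\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
A probabilistic logical model (PLM) is a distribution over databases, and the classical way to learn one is to look for rules that make the observed database likely. Many of the most useful rules are recursive: people like what their friends like, and do what their neighbours do. With recursion, even the likelihood of a fully observed database is a hard counting problem, since one must sum over all non-circular ways in which the facts could have caused each other. A structure learner faces this problem for every theory that it tries.

\paragraph{Limitations of SOTA.}
SPECTRUM, due to Feldstein, Phillips and Tsamoura \cite{spectrum}, removes this bottleneck. It replaces inference by a \emph{utility} built from precision, a prior, a logarithmic recall and a length penalty, and it scales to millions of facts. Its guarantees say how accurately the utility is estimated. They leave open the question on which the approach rests: \emph{does a theory chosen by counting make a good probabilistic model, and could a learner that runs inference do much better?} To our knowledge, no approximation guarantee for the likelihood of recursive probabilistic logic programs was known for either kind of learner.

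\paragraph{Contributions.}
We answer this question for the distribution semantics used by ProbLog \cite{sato,problog}. Let $G(\lambda)$ be the log-likelihood gain of a weighted theory $\lambda$ over independent facts with fixed priors. Let $r$ be the largest number of atoms in a rule, head included, whose predicates are mutually recursive with the head.

\begin{enumerate}[leftmargin=*]
\item \emph{A utility that brackets the likelihood}: We define a concave utility $U$ from counts of groundings, and prove that
\[
G(\lambda)\;\le\;U(\lambda)\;\le\;r\,G(\lambda/r)
\]
for every theory and every database (Thm.~\ref{thm:main}). The factor $r$ is sharp.
\item \emph{Inference-free optimisation}: Given the counts, TEMPER (\textbf{T}heory \textbf{E}stimation by \textbf{M}aximising \textbf{PE}nalised \textbf{R}ecall) selects $M$ rules in $M$ near-linear rounds. Up to one nat, their gain is within a factor $3.2r$ of the best $M$ candidates with the best weights (Thm.~\ref{thm:opt}).
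\item \emph{Near-optimality among all efficient learners}: Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time learner improves this factor by more than $\mathcal{O}(\log^2 r)$, whatever inference it performs (Thm.~\ref{thm:hard}).
\item \emph{Recovery of missing facts}: If facts are deleted independently at a common rate, then with high probability the observed support of every small theory gives a lower bound on the number of deleted facts that it predicts (Thm.~\ref{thm:noise}).
\end{enumerate}

\paragraph{Scope.}
The likelihood bounds assume a fully observed database, and nothing about its degrees, its pattern frequencies or how it was generated. Allowing the competing theory to re-estimate the empirical priors costs at most one further nat per fact (Prop.~\ref{prop:priors}). Running time near-linear in the \emph{database} needs either bounded degree, or chain rules with one coin per prediction and an additive error (Section~\ref{sec:theory}). We make no claim about Markov logic or probabilistic soft logic, and we report no experiments.

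\section{Related Work}

\paragraph{Likelihood-based learners.}
ProbLog learns weights from interpretations by weighted model counting \cite{fierens}, and SLIPCOVER \cite{slipcover} searches over clauses guided by likelihood. Markov logic learners typically fall back on pseudo-likelihood \cite{lsm}. Without recursion, the likelihood of a program factorises into noisy-or terms, which has been used for exact and lifted learning \cite{faria,liftcover}. Our utility is this noisy-or expression, applied to recursive programs, where it is no longer a likelihood. It accepts circular explanations, as Clark's completion does \cite{clark}. The change of variables that makes it concave is known from learning epidemic cascades \cite{netrapalli}. What is new is the lower bound on the true likelihood.

\paragraph{Count-based learners.}
AMIE \cite{amie} ranks rules by support and confidence, and SPECTRUM \cite{spectrum} scores whole theories. SPECTRUM's noise analysis bounds how far random deletions move its utility. Thm.~\ref{thm:noise} uses the same noise model but concerns the deleted facts themselves. Ku\v{z}elka and Davis \cite{kuzelka} study Markov logic under this noise model.

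\paragraph{Approximate structure learning.}
Karger and Srebro \cite{karger} approximate the gain over the independent model for Markov networks of bounded treewidth. Ziegler \cite{ziegler} obtains a factor of the order of the in-degree for Bayesian networks. In both settings the score of a given structure is easy to compute, whereas here the score itself is intractable.

\paragraph{Counting inequalities.}
Breaking cycles with a random order is the idea behind the Caro--Wei bound \cite{caro,wei} and the satisfiability coding lemma \cite{ppz}. We need a bound on a partition function instead. For independent sets in undirected graphs, such a bound was proved by Sah et al.\ \cite{sssz}, and with vertex-dependent weights by Lee and Seo \cite{leeseo}. Lemma~\ref{lem:acyclic} extends the Lee--Seo inequality to acyclic sets in digraphs. Its proof combines a maximum principle with a local estimate of the kind used in the occupancy method \cite{djpr,dsst}.

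\section{Preliminaries}

\paragraph{Rules and databases.}
Fix finite sets of constants and predicates, and let $\Omega$ be the set of ground atoms over them. A \emph{database} is a subset $\D\subseteq\Omega$. Its members are \emph{facts}, and all other atoms are false. A \emph{rule} $\rho$ is a function-free implication from a conjunction of atoms (the \emph{body}) to one atom (the \emph{head}), in which every head variable occurs in the body. Its \emph{length} counts its atoms, head included. A \emph{grounding} substitutes constants for all its variables. Groundings whose head occurs in their own body derive nothing, and we discard them throughout.

Let $\Cand$ be a finite, non-empty set of \emph{candidate} rules. A \emph{theory} is a weight vector $\lambda\in[0,\infty)^{\Cand}$, and its \emph{size} is the number of non-zero weights.

\paragraph{Probabilistic logic programs.}
Each atom $f$ has a \emph{prior} $b_f\in(0,1)$. We write $o_f=(1-b_f)/b_f$ and $\bmin=\min_f b_f$. The priors are \emph{empirical} if $b_f$ is the fraction of the ground atoms of $f$'s predicate that lie in $\D$.

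A theory generates a random database in two steps. First, each atom $f$ becomes a \emph{seed} with probability $b_f$, and each grounding of each rule $\rho$ becomes \emph{active} with probability $1-e^{-\lambda_\rho}$, all independently. Then, starting from the seeds, the active groundings are applied until nothing new follows. Let $P_\lambda(\D)$ be the probability that the outcome is $\D$. The \emph{gain} of the theory is
\[
G(\lambda):=\ln\frac{P_\lambda(\D)}{P_0(\D)},\qquad\text{where}\quad P_0(\D)=\prod_{f\in\D}b_f\prod_{f\notin\D}(1-b_f).
\]
It is the number of nats that the rules save when encoding $\D$.

\paragraph{Recursion width.}
Draw an arc from the head predicate of each candidate rule to each of its body predicates. The \emph{recursion width} $r$ is the largest number of atoms in a candidate rule, head included, whose predicates lie in the strongly connected component of its head predicate. Thus $r=1$ without recursion, $r=2$ for linear recursion, and $r$ never exceeds the maximum rule length. The two expert-written theories that SPECTRUM recovers in \cite{spectrum} have $r=2$.

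\begin{example}\label{ex:two}
Take the rule $\textsc{coauthor}(X,Y)\wedge\textsc{studies}(X,T)\to\textsc{studies}(Y,T)$, which has width $2$, and write $w=1-e^{-\lambda}$. Suppose that Ann and Ben are each other's coauthors and that both study logic. Either both \textsc{studies} facts are seeds, or one is a seed and causes the other. Hence $G(\lambda)=\ln(1+2ow)$, where $o$ belongs to \textsc{studies}.
\end{example}

\section{Likelihood Utility}\label{sec:utility}

Our utility uses the statistics that a pattern miner already collects. App.~\ref{app:design} explains the design choices.

\begin{definition}
The \textbf{count} $n_\rho(f)$ is the number of groundings of $\rho$ with head $f$ and body contained in $\D$. The number of \textbf{false predictions} of $\rho$ is $F_\rho:=\sum_{f\notin\D}n_\rho(f)$.
\end{definition}

\begin{definition}
Let $\Lambda_f:=\sum_\rho\lambda_\rho n_\rho(f)$ and $\varphi_f(x):=\ln\big(1+o_f(1-e^{-x})\big)$. The \textbf{likelihood utility} of a theory is
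\[
U(\lambda):=\sum_{f\in\D}\varphi_f(\Lambda_f)-\sum_{\rho\in\Cand}\lambda_\rho F_\rho .
\]
\end{definition}

We call the first sum the \emph{reward} and the second the \emph{penalty}. For small $\Lambda_f$, the reward is close to $\sum_f\ln(1+\sum_\rho o_f\lambda_\rho n_\rho(f))$. This is the logarithmic recall of \cite{spectrum}, except that the strength of each rule relative to the prior appears \emph{inside} the logarithm.

\begin{example}
In Example~\ref{ex:two}, $U(\lambda)=\ln(1+2ow+o^2w^2)$. The extra term credits the impossible history in which Ann and Ben each took the subject from the other. When $ow$ is large this term dominates, and $U$ is about twice $G$.
\end{example}

Our main result says that circular explanations can be paid for by a factor $r$, however they overlap.

\begin{theorem}\label{thm:main}
For every database, all priors and every theory $\lambda$ over candidate rules of recursion width $r$,
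\[
G(\lambda)\;\le\;U(\lambda)\;\le\;r\,G(\lambda/r).
\]
\end{theorem}

Dividing by $r$ does not change the size of a theory. So, for every size, the best utility is within a factor $r$ of the best gain.

A natural attempt at the second inequality is to order the facts at random and keep only the groundings whose head comes last. This divides the reward by $r$ but leaves the penalty whole. It therefore gives nothing for a rule whose odds of being right are below $r$ times the prior odds. We must sum over all non-circular explanations, which the next lemma allows. Call a set of vertices in a digraph \emph{acyclic} if it induces no directed cycle, where two opposite arcs count as a cycle.

\begin{lemma}\label{lem:acyclic}
Let $\Gamma$ be a finite loopless digraph in which each vertex $v$ has at most $r_v-1$ out-neighbours. For all weights $x_v\ge0$,
\[
Z_\Gamma(x):=\sum_{A\textnormal{ acyclic}}\ \prod_{v\in A}x_v\;\ge\;\prod_v(1+r_vx_v)^{1/r_v}.
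\]
\end{lemma}

Both results are proved in App.~\ref{app:main}.

\section{TEMPER}

\paragraph{Objective.}
Given $\D$, the priors, $\Cand$ and a budget $M\ge1$, find a theory of size at most $M$ with large gain. We write $\OPT_M$ for the supremum of $G$ over such theories. By continuity, this also covers rules of probability one.

\paragraph{Approach.}
TEMPER proceeds in three steps:
\begin{enumerate}[leftmargin=*]
\item Collect the counts $n_\rho(f)$ and $F_\rho$.
\item Increase $U$ greedily, one rule at a time, shrinking the weights when they overshoot.
\item Divide all weights by $r$.
\end{enumerate}
The candidates may have any shape and arity.

\subsection{Rule Optimisation}

Let $N:=|\Cand|+\sum_\rho\sum_{f\in\Omega}n_\rho(f)$ be the number of candidates plus the number of groundings with a true body. For a run of $K$ rounds, set
\[
B:=N/\bmin,\qquad T:=\ln(3KB),\qquad J:=\lceil\log_2(3K^2BT)\rceil .
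\]
The routine $\textsc{Bisect}(h,z)$ halves the interval $[0,z]$ $J$ times. It keeps the right half if $h'\ge0$ at the midpoint and the left half otherwise, and it returns the left end of the last interval. We write $e_\rho$ for the unit vector of rule $\rho$.

\begin{algorithm}[htb]
\caption{\textsc{Temper}(counts, $K$)}\label{alg}
\begin{algorithmic}[1]
\State $\lambda\gets0$
\For{$K$ rounds}
  \For{\textbf{each} $\rho\in\Cand$}
    \State $t_\rho\gets\textsc{Bisect}\big(t\mapsto U(\lambda+te_\rho),\,T\big)$
  \EndFor
  \State $\mu\gets$ the vector $\lambda+t_\rho e_\rho$ of highest utility \Comment{Grow}
  \State $\lambda\gets\textsc{Bisect}\big(s\mapsto U(s\mu),\,1\big)\cdot\mu$ \Comment{Shrink}
\EndFor
\State \Return $\hat\lambda=\lambda/r$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Properties}\label{sec:theory}

The proofs are in App.~\ref{app:proofs}.

\paragraph{Optimality.}
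TEMPER never evaluates a likelihood, but it competes with a learner that maximises the likelihood exactly.

\begin{theorem}\label{thm:opt}
Given the counts, Alg.~\ref{alg} uses $\mathcal{O}(KN\log(2KN/\bmin))$ arithmetic operations, including $\exp$ and $\ln$. It returns a theory $\hat\lambda$ of size at most $K$, and:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item if $K=M$, then $G(\hat\lambda)\ge\OPT_M/(3.2r)-1$;
\item if $\varepsilon\in(0,1)$ and $K=\lceil(2M/\varepsilon)\ln(2/\varepsilon)\rceil$, then $G(\hat\lambda)\ge(1-\varepsilon)\OPT_M/r-1$.
\end{enumerate}
\end{theorem}

A competitor might also change the priors. Let $\OPT_M^+$ be the supremum of $\ln(P'(\D)/P_0(\D))$ over programs $P'$ with at most $M$ candidate rules and an arbitrary prior for each predicate.

\begin{proposition}\label{prop:priors}
If the priors of $P_0$ are empirical, Thm.~\ref{thm:opt} also holds with $\OPT_M^+-|\D|$ in place of $\OPT_M$.
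\end{proposition}

For scale, if a binary predicate has $\Theta(n)$ facts over $n$ constants, then $P_0$ spends about $\ln n$ nats on each of them.

\paragraph{Complexity.}
Suppose that rule bodies are connected, rules have length at most $L$, and each constant occurs in at most $\Delta$ facts. Extending a body one adjacent fact at a time lists all its true groundings, of which there are at most $|\D|\Delta^{L-2}$. For fixed $\Cand$, $\Delta$ and $K$, the whole pipeline then takes $\mathcal{O}(|\D|\log(2|\D|/\bmin))$ operations. Bounded degree is also the regime in which the explicit path budget of \cite{spectrum} gives linear time.

For chain rules, the degree bound can be dropped under a variant of the semantics. Say that a program has \emph{one coin per prediction} if all groundings of a rule with the same head are activated together.

\begin{proposition}\label{prop:hubs}
Fix a set $\Cand$ of chain rules, one prior per predicate and one coin per prediction. For every database and $\varepsilon\in(0,1)$, a randomised algorithm running in time $|\D|\cdot\mathrm{poly}(1/\varepsilon,\log(|\D|/\bmin))$ returns, with probability at least $0.9$, a theory of size at most $M$ and gain at least $\OPT_M/(3.2r)-\varepsilon|\D|-1$.
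\end{proposition}

\paragraph{Hardness.}
No better formula in the counts can remove the factor $r$ from Thm.~\ref{thm:main}.

\begin{proposition}\label{prop:tight}
For every $r\ge2$ and $\varepsilon>0$, there are a rule of width $r$ and two databases, with the same counts and the same empirical priors, whose values of $\OPT_1$ differ by a factor of at least $r-\varepsilon$.
\end{proposition}

Nor does it help much to look beyond the counts.

\begin{theorem}\label{thm:hard}
Suppose that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. There is a constant $C$ such that, for every sufficiently large $r$, no polynomial-time algorithm always returns a theory of size at most $M$ with gain at least
\[
\frac{C\ln^2r}{r}\,\OPT_M-1 .
\]
This holds even with $M=1$, two fixed candidate rules of width $r$ and length $2r-1$, empirical priors, and databases of degree less than $2r$.
\end{theorem}

The two rules are paths of binary atoms with one unary atom per variable, so they have a shape that SPECTRUM mines.

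\paragraph{Noise Robustness.}
Now let $\D$ be obtained from an arbitrary database $\D^\star$ by deleting each fact independently with probability $p\in(0,1)$. A rule set $\Theta$ \emph{predicts} $f$ if $n_\rho(f)>0$ for some $\rho\in\Theta$, with counts taken in $\D$. Let $X_\Theta$ and $Y_\Theta$ be the numbers of predicted facts in $\D$ and in $\D^\star\setminus\D$. Only $X_\Theta$ is observable. One hopes that $Y_\Theta\approx\kappa X_\Theta$, where $\kappa=p/(1-p)$. Standard sampling bounds do not apply, since each fact is both a label and a feature of arbitrarily many other facts.

\begin{theorem}\label{thm:noise}
Let $\Cand$ have width $r$ and be fixed before the deletions, and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, every $\Theta\subseteq\Cand$ with at most $M$ rules satisfies
\[
Y_\Theta\;\ge\;(1-\varepsilon)\,\kappa X_\Theta-\frac{1+r\kappa}{\varepsilon}\Big(M\ln(|\Cand|+1)+\ln\frac1\delta\Big).
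\]
\end{theorem}

The error term depends on neither the size nor the degrees of $\D^\star$, and no facts are held out.

\paragraph{Discussion.}
Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the best polynomial-time factor for our objective lies between $\Omega(r/\log^2r)$ and $3.2r$, and counting achieves the upper end. These are worst-case statements, so inference may still help on a particular dataset. We leave open the remaining logarithmic gap, and the case of predicates that are never observed.

\appendix

\section{Utility Metric Details}\label{app:design}

\paragraph{Precision and prior.}
Take one rule whose heads have prior $b$ and whose counts are all $0$ or $1$. Suppose that it makes $X$ true and $F$ false predictions, with precision $\pi=X/(X+F)\in[b,1)$. Putting $t=1-(1-b)e^{-\lambda}$ gives $U=X\ln\frac tb+F\ln\frac{1-t}{1-b}$, which is largest at $t=\pi$. The best utility is therefore the number of predictions times the Kullback--Leibler divergence of the precision from the prior.

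\paragraph{Why the rule strength sits inside the logarithm.}
Among rules with the same head, length and symmetry factor, the utility of \cite{spectrum} is proportional to precision times recall. This has no bounded approximation factor for the gain, even when $r=1$. Consider $\rho_i:\textsc{b}_i(X)\to\textsc{h}(X)$ for $i=1,2$. Let $\rho_1$ make one prediction, which is true, and let $\rho_2$ make $2k^2$ predictions, of which $k$ are true. That utility rates $\rho_1$ twice as highly as $\rho_2$. The gain of $\rho_1$ is at most $\ln(1/b)$, whereas $\rho_2$ with weight $1$ gains at least $k\ln((1-e^{-1})/b)-2k^2$. The ratio of these two bounds tends to $k$ as $b\to0$.

\paragraph{Why the weights are divided by $r$.}
The maximiser of $U$ itself can be worse than having no rules. In the construction of App.~\ref{app:hard}, take a disjoint union of $r$-cliques on $n$ vertices and an even integer $o$. Add $no/2$ copies of the rule body on fresh constants, with false heads. With $w=1-e^{-\lambda}$,
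\[
U=n\ln(1+ow)+\tfrac{no}2\ln(1-w),\qquad G=\tfrac nr\ln(1+row)+\tfrac{no}2\ln(1-w).
\]
The utility is largest at $w=1/(o+2)$. There $G/n\to\ln(1+r)/r-1/2$ as $o\to\infty$, which is negative for $r\ge3$.

\section{Proofs of the Theoretical Properties of TEMPER}\label{app:proofs}

\subsection{Utility Brackets the Likelihood}\label{app:main}

We first prove the inequality for acyclic sets. We then bound the likelihood of ground programs (Thm.~\ref{thm:ground}) and deduce Thm.~\ref{thm:main}.

\medskip
\noindent\emph{Intuition.} At a worst counterexample to Lemma~\ref{lem:acyclic}, every vertex would be unusually unlikely to lie in a random acyclic set. But a vertex whose out-neighbours are usually absent can usually be added.

\begin{proof}[Proof of Lemma~\ref{lem:acyclic}]
Fix $\theta\in(0,1)$, and let $y$ minimise
\[
\Phi(y):=\ln Z_\Gamma(y)-\theta\sum_v\frac{\ln(1+r_vy_v)}{r_v}
\]
over the compact box $0\le y_v\le x_v$. Draw an acyclic set $A$ with probability $\prod_{v\in A}y_v/Z_\Gamma(y)$, and put $t_u:=y_u/(1+r_uy_u)$. Differentiation gives $y_u\,\partial_u\Phi(y)=\Pr[u\in A]-\theta t_u$. If $y_u>0$, then $y_u$ can be decreased within the box, so $\partial_u\Phi(y)\le0$. Hence
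\begin{equation}\label{eq:marg}
\Pr[u\in A]\le\theta t_u\qquad\text{for every }u,
\end{equation}
the case $y_u=0$ being trivial.

Choose $v$ with the largest $t_v$. Let $O$ consist of $v$ and its out-neighbours, so $|O|\le r_v$. If $A$ is acyclic and disjoint from $O$, then $A\cup\{v\}$ is acyclic, because no arc leads from $v$ into it. The map $A\mapsto A\cup\{v\}$ is injective on these sets and multiplies their weight by $y_v$. By the union bound and \eqref{eq:marg},
\[
\Pr[v\in A]\ge y_v\Pr[A\cap O=\emptyset]\ge y_v(1-r_vt_v)=t_v .
\]
Together with \eqref{eq:marg}, this forces $t_v=0$, and so $y=0$. Therefore $\Phi(x)\ge\Phi(0)=0$. Let $\theta\to1$.
\end{proof}

\paragraph{Ground programs.}
It is convenient to let several groundings share a coin. A \emph{ground program} consists of a finite set $\Omega$ with priors $b_f$, and a finite set of \emph{causes}. A cause $c$ has a head $f\in\Omega$, a family of bodies, each a subset of $\Omega\setminus\{f\}$, and a probability $w_c\in[0,1)$ of being active. Seeds and active causes are drawn independently. The outcome is the least set that contains the seeds, and contains the head of an active cause whenever it contains one of that cause's bodies.

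The program has \emph{width at most $r$} if the atoms can be given levels so that, in every body, no atom is above the level of the head and at most $r-1$ atoms are on that level. Given $\D\subseteq\Omega$, a cause is \emph{enabled} if one of its bodies lies in $\D$. Let $W_f$ be the probability that some enabled cause with head $f$ is active.

\begin{theorem}\label{thm:ground}
In a ground program of width at most $r$, the probability $P(\D)$ of any outcome $\D$ satisfies
\[
\prod_{f\in\D}(1+r\,o_fW_f)^{1/r}\;\le\;\frac{P(\D)}{P_0(\D)\prod_{f\notin\D}(1-W_f)}\;\le\;\prod_{f\in\D}(1+o_fW_f).
\]
\end{theorem}

\begin{proof}
\emph{Factorisation.} Let $\mathcal{E}_1$ be the event that no atom outside $\D$ is a seed or the head of an active enabled cause. Let $\mathcal{E}_2$ be the event that $\D$ can be listed so that each fact is a seed, or is the head of an active cause with a body among the earlier facts. If the outcome is $\D$, both events hold. Conversely, $\mathcal{E}_1$ implies that the outcome is contained in $\D$, and $\mathcal{E}_2$ that it contains $\D$.

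The first event depends only on the seed coins and causes of atoms outside $\D$, and the second only on those of atoms in $\D$. Hence
\[
P(\D)=\Pr[\mathcal{E}_2]\prod_{f\notin\D}(1-b_f)(1-W_f),
\]
and the middle term of the theorem equals $\Pr[\mathcal{E}_2]/\prod_{f\in\D}b_f$.

\emph{Upper bound.} Under $\mathcal{E}_2$, each $f\in\D$ is a seed or has an active enabled cause. These events are independent, with probabilities $b_f+(1-b_f)W_f=b_f(1+o_fW_f)$.

\emph{Lower bound.} Let $S=\{f\in\D:W_f>0\}$ and $x_f=o_fW_f$. For each enabled cause $c$, fix one body $B_c\subseteq\D$. For $f\in S$, order the enabled causes with head $f$. Let $\pi_f(c)$ be the probability that $c$ is the first active one, given that one of them is active.

An \emph{explanation} is a set $A\subseteq S$ together with an enabled cause $c_f$ with head $f$ for each $f\in A$, such that the arcs $f\to g$, for $g\in B_{c_f}\cap A$, form no cycle. Associate with it the event that the seeds in $\D$ are exactly $\D\setminus A$, and that $c_f$ is the first active enabled cause of each $f\in A$. This event has probability
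\[
\prod_{f\in\D}b_f\cdot\prod_{f\in A}x_f\,\pi_f(c_f).
\]
It implies $\mathcal{E}_2$: list the seeds first, then $A$ in reverse topological order. Different explanations give disjoint events.

Now draw $c_f\sim\pi_f$ independently for all $f\in S$, and let $\Gamma$ be the digraph on $S$ with arcs $f\to g$ for $g\in B_{c_f}\cap S$. Whether $A$ is acyclic in $\Gamma$ depends only on $(c_f)_{f\in A}$. Summing over explanations therefore gives
\[
\frac{\Pr[\mathcal{E}_2]}{\prod_{f\in\D}b_f}\;\ge\;\sum_{A\subseteq S}\Pr[A\text{ is acyclic in }\Gamma]\prod_{f\in A}x_f\;=\;\mathbb{E}\,Z_\Gamma(x).
\]
Levels never increase along an arc, so an arc between different levels lies on no cycle. Deleting such arcs leaves $Z_\Gamma$ unchanged and makes every out-degree at most $r-1$. By Lemma~\ref{lem:acyclic}, $Z_\Gamma(x)\ge\prod_{f\in S}(1+rx_f)^{1/r}$ for every $\Gamma$. Facts outside $S$ contribute a factor $1$.
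\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Make each grounding of $\rho$ a cause with one body and probability $1-e^{-\lambda_\rho}$. Give the strongly connected components of the predicate graph distinct levels that never increase along an arc, and give each atom the level of its predicate. This ground program has width at most $r$. Moreover, $W_f=1-e^{-\Lambda_f}$ and $\sum_{f\notin\D}\ln(1-W_f)=-\sum_\rho\lambda_\rho F_\rho$. The upper bound of Thm.~\ref{thm:ground} now reads $G(\lambda)\le U(\lambda)$. Its lower bound, applied to $\lambda/r$, gives
\[
r\,G(\lambda/r)\ge\sum_{f\in\D}\ln\big(1+o_f\,r(1-e^{-\Lambda_f/r})\big)-\sum_\rho\lambda_\rho F_\rho\ge U(\lambda),
\]
because $r(1-z)\ge1-z^r$ for $z\in[0,1]$.
\end{proof}

\subsection{Optimality}\label{app:opt}

The analysis follows the greedy argument for submodular functions \cite{nwf}. The obstacle is that $U$ is not monotone, since adding weight can lower it. The shrinking step deals with this.

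\paragraph{Preliminaries.}
Since $\varphi_f(x)=\ln(1-(1-b_f)e^{-x})-\ln b_f$, we have
\[
\varphi_f'(x)=\sum_{j\ge1}(1-b_f)^je^{-jx}\le e^{-x}/\bmin\qquad(x\ge0).
\]
Thus $\varphi_f(0)=0$, $\varphi_f'>0$, $\varphi_f''<0$ and $\varphi_f'''>0$. It follows that $U$ is concave, that $U(0)=0$, and that
\begin{equation}\label{eq:lip}
\sum_\rho|\partial_\rho U(\lambda)|\le B,\qquad\partial_\rho U(\lambda)\le Be^{-\lambda_\rho}.
\end{equation}
The second bound uses $\Lambda_f\ge\lambda_\rho$ whenever $n_\rho(f)>0$. Call $\lambda$ \emph{balanced} if $\langle\nabla U(\lambda),\lambda\rangle\ge0$.

\begin{lemma}[Stretching]\label{lem:stretch}
If $\lambda$ is balanced and $s\ge1$, then $U(s\lambda)\ge s(2-s)U(\lambda)$.
\end{lemma}

\begin{proof}
Let $h(s)=U(s\lambda)$, so that $h(0)=0$, $h'(1)\ge0$ and $h'''\ge0$. The quadratic $Q(s)=s(2-s)h(1)+s(s-1)h'(1)$ agrees with $h$ at $0$, and to first order at $1$. By the remainder formula for Hermite interpolation, $h(s)-Q(s)=h'''(\zeta)\,s(s-1)^2/6\ge0$ for some $\zeta\in[0,s]$. Finally, $s(s-1)h'(1)\ge0$.
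\end{proof}

\begin{lemma}[Progress]\label{lem:progress}
Let $\lambda$ be balanced, let $\lambda^*$ have size at most $M$, and let $\eta\in(0,1)$. Then
\[
\sup_{\rho\in\Cand,\;t\ge0}\big(U(\lambda+te_\rho)-U(\lambda)\big)\;\ge\;\frac{\eta}{(1-\eta)M}\Big((1-\eta)U(\lambda^*)-U(\lambda)\Big).
\]
\end{lemma}

\begin{proof}
Let $\sigma\ge0$ be the supremum. Each function $y\mapsto\varphi_f(\Lambda_f+y)-\varphi_f(\Lambda_f)$ is concave and vanishes at $0$, so it is subadditive on $[0,\infty)$. The penalty is linear. Hence
\[
M\sigma\ge\sum_{\rho:\lambda^*_\rho>0}\big(U(\lambda+\eta\lambda^*_\rho e_\rho)-U(\lambda)\big)\ge U(\lambda+\eta\lambda^*)-U(\lambda).
\]
With $s=1/(1-\eta)$, concavity and Lemma~\ref{lem:stretch} give
\[
U(\lambda+\eta\lambda^*)\ge(1-\eta)U(s\lambda)+\eta U(\lambda^*)\ge\Big(1-\frac\eta{1-\eta}\Big)U(\lambda)+\eta U(\lambda^*).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:opt}]
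\emph{Line searches.} For concave $h$, the interval kept by $\textsc{Bisect}(h,z)$ always contains a maximiser of $h$ on $[0,z]$. Its left end $a$ satisfies $a=0$ or $h'(a)\ge0$. In the shrinking step, $\langle\nabla U(a\mu),a\mu\rangle=a\,h'(a)\ge0$. So every round starts with a balanced vector.

Put $\tau=1/(3K)$. By \eqref{eq:lip}, restricting $t$ to $[0,T]$ loses at most $Be^{-T}=\tau$, and bisecting for $t_\rho$ loses at most $BT2^{-J}\le\tau$. All weights stay at most $KT$, so the shrinking step ends with utility at least $U(\mu)-BKT2^{-J}\ge U(\mu)-\tau$. Each round thus achieves the progress of Lemma~\ref{lem:progress}, less $3\tau$.

\emph{Progress.} Fix $\lambda^*$ of size at most $M$ with $U(\lambda^*)\ge0$, and fix $\eta\le1/2$. Let $\gamma=\eta/((1-\eta)M)\le1$. Let $\lambda^{(j)}$ be the vector after round $j$, and $g_j=(1-\eta)U(\lambda^*)-U(\lambda^{(j)})$. Then $g_{j+1}\le(1-\gamma)g_j+3\tau$, so $g_K\le e^{-\gamma K}g_0+1$. By Thm.~\ref{thm:main},
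\begin{equation}\label{eq:final}
r\,G(\hat\lambda)\ge U(\lambda^{(K)})\ge(1-\eta)(1-e^{-\gamma K})\,U(\lambda^*)-1 .
\end{equation}
The supremum of $U(\lambda^*)$ is at least $\OPT_M$, again by Thm.~\ref{thm:main}. For (a), take $\eta=1/2$, which makes the coefficient $(1-e^{-1})/2>1/3.2$. For (b), take $\eta=\varepsilon/2$, which makes it at least $(1-\varepsilon/2)^2\ge1-\varepsilon$.

\emph{Cost.} Store $\Lambda_f$ for the facts that have a non-zero count. Evaluating the increment or the derivative of $U$ along $e_\rho$ costs $\mathcal{O}(1+|\{f\in\D:n_\rho(f)>0\}|)$, and these costs sum to $\mathcal{O}(N)$. Evaluating the derivative along $\mu$ also costs $\mathcal{O}(N)$. A round therefore costs $\mathcal{O}(NJ)$, and $J=\mathcal{O}(\log(2KN/\bmin))$. Each round adds at most one rule.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:priors}]
By \eqref{eq:final}, it suffices to show that $\ln P'(\D)\le\ln P_0(\D)+U(\lambda)+|\D|$ for every program $P'$ with weights $\lambda$. Consider a predicate with $m$ true and $a$ false atoms. Write its prior in $P'$ as $1-e^{-\beta}$, so that the empirical prior corresponds to $\beta_0=\ln(1+m/a)$. The upper bound of Thm.~\ref{thm:ground} bounds $\ln P'(\D)$ by $-\sum_\rho\lambda_\rho F_\rho$ plus one term per predicate,
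\[
\psi(\beta)=\sum_f\ln(1-e^{-\beta-\Lambda_f})-a\beta,
\]
where $f$ ranges over the $m$ true atoms. If $\beta=\beta_0$ for all predicates, this bound equals $\ln P_0(\D)+U(\lambda)$. For $\beta\ge\beta_0$, we have $\psi'(\beta)\le m/(e^{\beta_0}-1)-a=0$. For $\beta\le\beta_0$, we have $\psi(\beta)\le\psi(\beta_0)+a\beta_0\le\psi(\beta_0)+m$. Summing over predicates proves the claim.
\end{proof}

\subsection{Complexity Without a Degree Bound}

\begin{proof}[Proof of Prop.~\ref{prop:hubs}]
Use one cause for each rule and head, and replace each count by $\min(n_\rho(f),1)$. Then $W_f=1-e^{-\Lambda_f}$ as before, so Thm.~\ref{thm:main} holds with the same proof. Let $m=|\D|$ and $\xi\in(0,1/2]$. We may assume $M\le|\Cand|$, and constants below may depend on $\Cand$.

\emph{Estimating the counts.} The body of a chain rule defines a layered digraph of size $\mathcal{O}(m)$, whose paths from the first to the last layer are its matches in $\D$. Let the \emph{type} of a fact $f$ record, for each rule with $f$'s predicate in the head, whether such a path joins the arguments of $f$ in $\D$, and whether one does in $\D\setminus\{f\}$. There are $\mathcal{O}(1)$ types, a type determines the fact's term in the reward, and one type is found by graph search in time $\mathcal{O}(m)$. Sampling $\mathcal{O}(\xi^{-2})$ facts estimates the numbers of facts of all types with total error at most $\xi m$, with probability $0.95$.

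Cohen's algorithm \cite{cohen} estimates the number of connected pairs between the first and last layers to within a factor $1\pm\xi$. It takes time $\mathcal{O}(m\xi^{-2}\log 2m)$ to do so for all rules with probability $0.95$. Subtracting the estimated number of these pairs that are facts gives $F_\rho$ with error at most $\xi F_\rho+2\xi m$. Adding $2\xi m$ and dividing by $1-\xi$ yields $\hat F_\rho$ with
\[
F_\rho\le\hat F_\rho\le(1+4\xi)F_\rho+8\xi m .
\]

\emph{Optimising.} Let $\hat U$ be the utility built from these estimates, and run Alg.~\ref{alg} on it with $K=M$. The second inequality of \eqref{eq:final} holds for $\hat U$, since its proof allows non-negative real multiplicities. Each evaluation now costs $\mathcal{O}(1)$.

Let $T_0=\ln(1/(\xi\bmin))$. Since $0\le\varphi_f\le T_0$, we have $\hat U\le U+\xi mT_0$ everywhere. Conversely, take $\lambda^*$ of size at most $M$. Capping its weights at $T_0$ lowers each term of the reward by at most $\xi$. Dividing them by $1+4\xi$ then lowers the reward by at most $4\xi mT_0$, by concavity. The estimated penalty of the resulting vector exceeds the true penalty of $\lambda^*$ by at most $8\xi mMT_0$. So this vector has $\hat U\ge U(\lambda^*)-\mathcal{O}(\xi mT_0)$. Taking $\xi=c\,\varepsilon^2/\ln(e/\bmin)$, for a small constant $c$, makes the total loss at most $\varepsilon m$. Thm.~\ref{thm:main} completes the proof.
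\end{proof}

\subsection{Hardness}\label{app:hard}

\paragraph{Encoding a graph.}
Let $d=r-1\ge1$, and consider the rule
\[
\rho:\quad\bigwedge_{i=1}^d\big(\textsc{e}_i(X_{i-1},X_i)\wedge\textsc{a}(X_i)\big)\to\textsc{a}(X_0),
\]
of width $r$ and length $2r-1$. Let $H$ be a graph with $n$ vertices and maximum degree at most $d$. Apply K\H{o}nig's edge-colouring theorem to its bipartite double cover. This labels the ordered pairs of adjacent vertices with $1,\dots,d$, in polynomial time, so that pairs with the same first vertex, or the same second vertex, get different labels.

Put $\nu_0(u)=u$. For $i\ge1$, let $\nu_i(u)=v$ if $(u,v)$ has label $i$, and let $\nu_i(u)$ be a fresh constant if there is no such $v$. Each $\nu_i$ is injective. The database $\D_H$ contains $\textsc{a}(\nu_i(u))$ for $0\le i\le d$, and $\textsc{e}_i(\nu_{i-1}(u),\nu_i(u))$ for $1\le i\le d$. Each constant occurs in at most $2d+1$ facts.

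Add $\textsc{a}$-facts on fresh constants until there are $rn$ of them. Given an integer $o\ge1$, add unused constants until there are $(o+1)rn$ constants. The empirical prior of $\textsc{a}$ is then $1/(o+1)$.

\begin{lemma}[Gain of the encoding]\label{lem:gadget}
On $\D_H$, the count $n_\rho(f)$ is $1$ if $f=\textsc{a}(u)$ for a vertex $u$ of $H$, and $0$ otherwise. With $w=1-e^{-\lambda}$,
\[
G(\lambda)=\ln\sum_{I\textnormal{ independent in }H}(ow)^{|I|}.
\]
\end{lemma}

\begin{proof}
In a grounding with a true body, $X_0$ is a vertex $u$, and injectivity forces $X_i=\nu_i(u)$ for all $i$. This gives the counts. The body contains $\textsc{a}(v)$ for exactly those vertices $v$ that are adjacent to $u$.

For the outcome to be $\D_H$, all facts with count $0$ must be seeds, and no false atom may be one. Let $I$ be the set of vertices $u$ for which $\textsc{a}(u)$ is not a seed. If two of them are adjacent, neither can be derived first. If $I$ is independent, all of them are derived exactly when their $|I|$ groundings are active. This event has probability $P_0(\D_H)(ow)^{|I|}$.
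\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:tight}]
Take the edgeless graph and a disjoint union of $r$-cliques on the same $n$ vertices. By construction and Lemma~\ref{lem:gadget}, their databases have the same counts and empirical priors. The values of $\OPT_1$ are $n\ln(1+o)$ and $\frac nr\ln(1+ro)$, whose ratio tends to $r$ as $o\to\infty$.
\end{proof}

These two databases attain the two bounds of Thm.~\ref{thm:ground} with equality.

For Thm.~\ref{thm:hard} we use the following result of Bhangale and Khot \cite{bk}. \emph{There is a constant $c>0$ such that, for every sufficiently large constant $d$, it is NP-hard under randomised reductions to approximate the independence number $\alpha(H)$ of graphs of maximum degree $d$ within a factor $cd/\ln^2d$.} A learner only chooses between rules and reports no value. We turn its choices into values by the tournament argument of Ko \cite{ko}.

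\begin{proof}[Proof of Thm.~\ref{thm:hard}]
\emph{Gain measures independence.} Take $o=3r$ and write $\alpha=\alpha(H)$, so that $\alpha\ge n/r$. The graph has at most $(en/\alpha)^\alpha\le(er)^\alpha\le o^\alpha$ independent sets. By Lemma~\ref{lem:gadget},
\begin{equation}\label{eq:alpha}
\alpha(H)\ln o\;\le\;\sup_\lambda G(\lambda)\;\le\;2\alpha(H)\ln o .
\end{equation}

\emph{A learner compares graphs.} Suppose that a polynomial-time learner always achieves gain $\OPT_1/R-1$. Take two distinct graphs of maximum degree at most $d$ on $\{1,\dots,n\}$, in lexicographic order. Encode them in one database, on disjoint constants and with two disjoint copies of the predicates. Pad to $(o+1)rn$ constants in total, so that both unary predicates have empirical prior $1/(o+1)$. The candidates are the two copies of $\rho$.

Say that the graph whose rule the learner selects \emph{beats} the other, and that the first graph wins if no rule is selected. If $H$ beats $H'$, then \eqref{eq:alpha} gives
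\[
\alpha(H')\ln o\le\OPT_1\le R\,(2\alpha(H)\ln o+1),
\]
and hence $\alpha(H')\le3R\,\alpha(H)$.

\emph{Comparisons give values.} Every tournament has a vertex that beats at least half of the others. Fix $a\in\{1,\dots,n\}$ and apply this repeatedly to the at most $2^{n^2}$ graphs with $\alpha\le a$, each time removing the chosen graph and those it beats. This yields a list $\mathcal{L}_a$ of at most $n^2+1$ graphs with $\alpha\le a$, such that every graph with $\alpha\le a$ is on the list or is beaten by a member.

Supply all these lists as advice. Given $H$, find the least $a$ for which $H$ is on $\mathcal{L}_a$ or is beaten by a member. Then $a\le\alpha(H)\le3Ra$. So polynomial-size circuits approximate $\alpha$ within a factor $3R$. For $R=r/(C\ln^2r)$ and a large enough constant $C$, we have $3R\le cd/\ln^2d$. The randomness of the reduction in \cite{bk} can be fixed as further advice, which gives $\mathrm{NP}\subseteq\mathrm{P/poly}$.
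\end{proof}

\subsection{Noise Robustness}

\noindent\emph{Intuition.} A theory that predicts many surviving facts and few deleted ones would compress the random deletions, and this can happen only rarely.

\begin{proof}[Proof of Thm.~\ref{thm:noise}]
Fix $\Theta$ and put $w=\varepsilon/(1+r\kappa)$. Define a ground program on $\Omega=\D^\star$ with all priors $1-p$. Then $o_f=\kappa$, and $P_0$ is the distribution of $\D$. Give each $f\in\D^\star$ a single cause of probability $w$, whose bodies are those of the groundings of $\Theta$ with head $f$ and body in $\D^\star$. The program has width at most $r$. Given $\D$, we have $W_f=w$ if $\Theta$ predicts $f$, and $W_f=0$ otherwise. By Thm.~\ref{thm:ground},
\[
P(\D)\ge P_0(\D)\,(1+r\kappa w)^{X_\Theta/r}(1-w)^{Y_\Theta}\qquad\text{for every }\D\subseteq\D^\star .
\]
Summing over $\D$ gives
\[
\mathbb{E}\big[(1+r\kappa w)^{X_\Theta/r}(1-w)^{Y_\Theta}\big]\le1 .
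\]
Let $\ell=M\ln(|\Cand|+1)+\ln(1/\delta)$. There are at most $(|\Cand|+1)^M$ sets $\Theta$. By Markov's inequality and the union bound, with probability at least $1-\delta$ all of them satisfy
\[
\frac{X_\Theta}{r}\ln(1+r\kappa w)+Y_\Theta\ln(1-w)\le\ell .
\]
Using $\ln(1+z)\ge z(1-z)$ for $z\ge0$, and $-\ln(1-w)\le w/(1-w)$, we obtain
\[
Y_\Theta\ge(1-w)(1-r\kappa w)\,\kappa X_\Theta-\frac\ell w\ge(1-\varepsilon)\,\kappa X_\Theta-\frac{(1+r\kappa)\ell}{\varepsilon}.\qedhere
\]
\end{proof}

\end{document}
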